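\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\T}[1]{\boldsymbol{\mathcal{#1}}}
\newcommand{\wh}[1]{\widehat{\T{#1}}}
\newcommand{\Tra}{^{\top}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\TNN}{\mathrm{TNN}}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{fact}{Fact}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Exact t-SVD tensor completion at the degrees of freedom}
\author{Claude}
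\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the completion of an $n\times n\times n_3$ tensor of tubal rank $r$ from random entries by minimizing the tensor nuclear norm of the t-SVD. Such a tensor has on the order of $rnn_3$ degrees of freedom. The theorem of Zhang and Aeron asks for order $\mu_0rnn_3\log(nn_3)$ entries, where $\mu_0$ is the incoherence parameter. We remove the logarithm from this term. We prove that order
\[
\mu_0rnn_3+\gamma n^2n_3\log(nn_3)
\]
entries suffice for every fixed tensor, where $\gamma$ is an explicit off-diagonal coherence of the singular tensors. Since $\gamma\le2\mu_0r/n$ always holds, the bound contains the statement of Zhang and Aeron and the recent optimal bounds for matrix completion. Usually $\gamma$ is far smaller. In particular, random tensors are recovered from $O(rnn_3)$ entries as soon as $\min\{n,rn_3\}\ge\log^3(nn_3)$. Lower bounds show that neither of the two terms can be dropped. The dual certificate is built from random complex weights whose positive integer powers all have mean zero.
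\end{abstract}

\section{Introduction}
\label{sec:1}

\IEEEPARstart{V}{ideos}, hyperspectral images and seismic records are third-order arrays, and they are often only partly observed. Whether the missing entries can be restored depends on the algebraic model for the data. The tensor singular value decomposition (t-SVD) \cite{Kilmer} views the array as a matrix of tubes that multiply by circular convolution. It yields a rank, called the tubal rank, and a computable convex surrogate, the tensor nuclear norm (TNN), which was applied to completion in \cite{ZEAHK}.

Consider a tensor of size $n_1\times n_2\times n_3$ and tubal rank $r$. Throughout the paper,
\[
n=\min\{n_1,n_2\},\qquad N=(n_1+n_2)n_3 .
\]
The main theorem of Zhang and Aeron \cite{ZA} states that TNN minimization recovers a $\mu_0$-incoherent tensor when each entry is observed with probability $p\gtrsim\mu_0r\log N/n$. If $\mu_0$ is all that we know, the logarithm is necessary, already for matrices \cite{CT}. However, the examples that force it have groups of parallel rows in their singular factors. The parameter $\mu_0$ measures only the lengths of the rows, so it cannot tell these examples from typical tensors.

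In this paper we show that the logarithm is paid only for correlations. Our sufficient condition is
\begin{equation}
\label{eq:intro}
p\gtrsim\frac{\mu_0r}{n}+\gamma\log N ,
\end{equation}
where $\gamma\le2\mu_0r/n$ measures the off-diagonal part of the Gram tensor of the singular factors. The convex program is unchanged, the tensor is deterministic, and nothing is assumed about its singular values. When $\mu_0=O(1)$ and $\gamma\log N=O(r/n)$, the number of samples is within a constant factor of the number of degrees of freedom.

\subsection{Related Work}

Table~\ref{table} lists the closest guarantees for nuclear norm minimization. All the earlier ones for entry sampling multiply the degrees of freedom by at least one logarithm.

\begin{table}[h]
\caption{Exact recovery of an $n\times n\times n_3$ tensor of tubal rank $r$}
\label{table}
\centering
\begin{tabular}{|l|l|l|l|}
\hline
\textbf{Reference} & \textbf{Sampling} & \textbf{Order of the sample size} & \textbf{Setting}\\ \hline
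\cite{ZA} (as stated) & Random entries & $\mu_0rnn_3\log N$ & Tensor incoherence\\ \hline
\cite{Lu} & Random entries & $\mu_0rnn_3\log^2N$ & Tensor incoherence\\ \hline
\cite{SNZ} (as stated) & Random entries & $\mu\bar rnn_3\log N$ & Incoherence $\mu$ relative to the average rank $\bar r$\\ \hline
\cite{Hariri,Yan} & Random entries & $\mu_0rn\log n$ & Matrices ($n_3=1$)\\ \hline
\cite{Lu} & Gaussian measurements & $rnn_3$ & Any tensor\\ \hline
Theorem~\ref{thm:main} & Random entries & $\mu_0rnn_3+\gamma n^2n_3\log N$ & Any tensor; always $\gamma\le2\mu_0r/n$\\ \hline
Corollary~\ref{cor:haar} & Random entries & $rnn_3$ & Random tensor, $\min\{n,rn_3\}\ge\log^3N$\\ \hline
\end{tabular}
\end{table}

\subsubsection{Tensor Completion Based on t-SVD}
The proof in the arXiv version of \cite{ZA} splits the sample into order $\log N$ batches and needs a rate of order $\mu_0r\log N/n$ in each. As written, it therefore supports a squared logarithm. Lu, Feng, Lin and Yan \cite{Lu} prove a completion theorem with a squared logarithm, and they show that $O(rnn_3)$ dense Gaussian measurements suffice. Song, Ng and Zhang \cite{SNZ} state a bound with one logarithm for general unitary transforms, in which the average rank of the transformed slices replaces the tubal rank.

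\subsubsection{Matrix Completion}
After the work of Cand\`es and Recht \cite{CR}, Cand\`es and Tao \cite{CT} obtained $O(\mu_s^2nr\log^6n)$ samples under strong incoherence with parameter $\mu_s$. That condition also bounds off-diagonal correlations, and it is the ancestor of our $\gamma$. Using the golfing scheme of Gross \cite{Gross}, Chen \cite{Chen} obtained $O(\mu_0nr\log^2n)$. Ding and Chen \cite{DC} lowered this to $O(\mu_0nr\log(2\mu_0r)\log n)$. In 2026, Hariri \cite{Hariri} and Yan et al.\ \cite{Yan} reached $O(\mu_0nr\log n)$, which is optimal in the worst case for given $\mu_0$. For $n_3=1$, condition (\ref{eq:intro}) contains this bound and improves it whenever $\gamma\ll\mu_0r/n$.

\subsubsection{Origins of the Tools}
Expanding a certificate in a Neumann series goes back to \cite{CR,CT}. We take the moment order inversely proportional to the degree, as in \cite{CT,Hariri,Yan}, and we start the series from the residual of an independent batch, as in \cite{DC}. Yan et al.\ avoid collisions of a sample with itself by using U-statistics, and our complex weights serve a related purpose.

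That small entries give logarithm-free bounds for random submatrices is known from the random paving theorem of Bourgain and Tzafriri, see \cite{Tropp}. For the version needed here we use the standard splitting of a multiplication operator into creation, annihilation and number parts \cite{Meyer}. A related operator device appears in \cite{Hariri}. Lemma~\ref{lem:signs} is a form of Pisier's inequality. It combines the resampling idea of \cite{IVV} with polynomial extrapolation as in \cite{EI}. We quote two probabilistic inequalities, from \cite{BBLM} and \cite{BvH}.

\subsection{Organization of the paper}
Section~\ref{sec:2} fixes notation. Section~\ref{sec:3} states the main theorem and the lower bounds. Section~\ref{sec:4} proves them, given a proposition on the dual certificate that is established in the appendices. Section~\ref{sec:5} applies the theorem to three families of tensors, and Section~\ref{sec:6} concludes.

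\section{Notations and preliminaries}
\label{sec:2}

The third index $t$ of a tensor $\T A=(\T A_{ijt})$ runs over the integers modulo $n_3$. The horizontal slices are $\T A(i,:,:)$, the lateral slices are $\T A(:,j,:)$, and the tubes are $\T A(i,j,:)$. A tensor with one lateral slice is a tensor column. The \emph{Fourier slices} are the matrices
\[
\wh A^{(\omega)}=\sum_te^{-2\pi\mathrm i\omega t/n_3}\T A(:,:,t),
\]
and $\avg_\omega$ is the average over the $n_3$ frequencies. We omit $\omega$ when it is clear. The letters $C,c$ denote positive universal constants that may change from line to line.

\begin{defn}\textbf{(t-product and transpose)}
The tensor $\T A*\T B$ has Fourier slices $\wh A^{(\omega)}\wh B^{(\omega)}$. The Fourier slices of $\T A\Tra$ are the conjugate transposes of those of $\T A$. Both operations preserve real tensors.
\end{defn}

\begin{defn}\textbf{(Inner product and norms)}
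We put $\langle\T A,\T B\rangle=\sum_{ijt}\T A_{ijt}\overline{\T B_{ijt}}=\avg_\omega\tr(\wh B^*\wh A)$, with associated norm $\|\cdot\|_F$, and
\[
\|\T A\|_\infty=\max_{ijt}|\T A_{ijt}|,\qquad
\|\T A\|=\max_\omega\|\wh A^{(\omega)}\|,\qquad
\|\T A\|_{\TNN}=\sum_\omega\|\wh A^{(\omega)}\|_* .
\]
\end{defn}

These norms satisfy $n_3|\langle\T A,\T B\rangle|\le\|\T A\|\|\T B\|_{\TNN}$ and $\|\T A\|\le\sqrt{n_3}\|\T A\|_F$. Entrywise conjugation preserves $\|\cdot\|$, so $\|\re\T A\|\le\|\T A\|$.

\begin{defn}\textbf{(Tubal rank and reduced t-SVD \cite{Kilmer})}
The tubal rank $r$ of $\T M\in\R^{n_1\times n_2\times n_3}$ is the largest rank of a Fourier slice. A reduced t-SVD is a factorization $\T M=\T U*\T S*\T V\Tra$ with $\T U\in\R^{n_1\times r\times n_3}$ and $\T V\in\R^{n_2\times r\times n_3}$ that is an $r$-term matrix SVD at every frequency. We write
\[
\T L=\T U*\T U\Tra,\qquad\T R=\T V*\T V\Tra,\qquad\T E=\T U*\T V\Tra .
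\]
\end{defn}

\begin{remark}
\label{rem:trim}
If a Fourier slice has rank below $r$, its singular vectors with zero singular value may be kept, as in \cite{ZA}, or replaced by zero vectors. Our results hold for either choice. In both cases $\wh L=\wh E\wh E^*$ and $\wh R=\wh E^*\wh E$ are orthogonal projections, $\wh L\wh M\wh R=\wh M$, and $\tr(\wh E^*\wh M)=\|\wh M\|_*$.
\end{remark}

\begin{defn}\textbf{(Operators on tensors)}
Let $\I$ be the set of \emph{sites} $a=(i,j,t)$ of an $n_1\times n_2\times n_3$ tensor, so that $|\I|\le N^2$. We identify complex tensors with vectors in $\C^{\I}$, whose standard basis is $(e_a)$. For $J\subset\I$, the coordinate projection onto $J$ is $\Pi_J$. The operator norm and the Hilbert--Schmidt norm on this Euclidean space are $\|\cdot\|_{\op}$ and $\|\cdot\|_{\HS}$. A family of scalars $w=(w_a)_{a\in\I}$ also denotes the diagonal operator $(w\T Z)_a=w_a\T Z_a$.
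\end{defn}

For a scalar random variable $g$ we write $\|g\|_{L^q}=(\E|g|^q)^{1/q}$. For a random tensor $\T F$ we write $\|\T F\|_{L^2}=(\E\|\T F\|_F^2)^{1/2}$.

\section{Main Result}
\label{sec:3}

\subsection{Tensor Completion with Random Sampling}

Fix a nonzero real tensor $\T M$ with a reduced t-SVD. Let $\Omega\subset\I$ contain each site independently with probability $p$. We analyze the program
\begin{equation}
\label{eq:min}
\min_{\T X\in\R^{n_1\times n_2\times n_3}}\|\T X\|_{\TNN}\quad\text{subject to}\quad\Pi_\Omega\T X=\Pi_\Omega\T M .
\end{equation}

\begin{defn}\textbf{(Coherence of order $k$)}
Let $\theta_k$ be the largest value of $\|\T U\Tra*x\|_F^2$ or $\|\T V\Tra*y\|_F^2$ over real tensor columns $x,y$ that have unit Frobenius norm and at most $k$ nonzero entries. Put $\theta=\theta_1=\max_{i,j}\{\T L_{ii0},\T R_{jj0}\}$.
\end{defn}

The standard tensor incoherent condition of \cite{ZA} with parameter $\mu_0$ says that $\T L_{ii0}\le\mu_0r/n_1$ and $\T R_{jj0}\le\mu_0r/n_2$ for all $i,j$. It gives $\theta\le\mu_0r/n$.

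\begin{defn}\textbf{(Off-diagonal coherence)}
Form the Gram tensor
\[
\T G=\begin{bmatrix}\T U\\ \T V\end{bmatrix}*\begin{bmatrix}\T U\\ \T V\end{bmatrix}\Tra=\begin{bmatrix}\T L&\T E\\ \T E\Tra&\T R\end{bmatrix},
\]
and let $\T H$ be $\T G$ with the entries $\T G_{xx0}$ set to zero. Define
\[
\eta=\max_x\,\avg_\omega\,\max_y|\wh H^{(\omega)}_{xy}|^2,\qquad
\kappa=\max\{\|\T E\|_\infty,\eta\},\qquad
\gamma=\max\{\|\T H\|_\infty,\eta\}.
\]
\end{defn}

Thus $\gamma$ is small when the off-diagonal correlations are small both in the original domain and in the Fourier domain. For matrices, $\gamma=\|\T H\|_\infty$.

\begin{fact}
\label{fact:par}
For positive integers $k,m$,
\[
\kappa\le\gamma\le2\theta,\qquad\theta_k\le\theta+k\gamma,\qquad\theta_{mk}\le m\theta_k .
\]
Every horizontal or lateral slice of $\T L$, $\T R$ and $\T E$ has squared Frobenius norm at most $\theta$.
\end{fact}

\begin{proof}
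Row $i$ of $\wh L$ and row $i$ of $\wh E$ both have squared norm $\wh L_{ii}$, and $\avg_\omega\wh L_{ii}=\T L_{ii0}\le\theta$. The other slices are treated in the same way. Replacing $\max_y$ by $\sum_y$ now gives $\eta\le2\theta$. Since $\wh G$ is positive semidefinite, $|\T G_{xyt}|\le\avg_\omega(\wh G_{xx}+\wh G_{yy})/2\le\theta$. The quadratic form $\|\T U\Tra*x\|_F^2$ has the matrix $(\T L_{i,i',t-t'})$, so Gershgorin's theorem gives the second claim, and likewise for $\T V$. For the third claim, split a column into $m$ disjointly supported pieces with at most $k$ nonzero entries each, and use the triangle and Cauchy--Schwarz inequalities.
\end{proof}

\begin{theorem}
\label{thm:main}
There are universal constants $c_0,c_1$ with the following property. Let $\T M\in\R^{n_1\times n_2\times n_3}$ be nonzero and let $k\ge\log N$ be an integer. If
\begin{equation}
\label{eq:p}
p\ge c_0(\theta_k+k\kappa),
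\end{equation}
then, with probability at least $1-e^{-k}$, program (\ref{eq:min}) has $\T M$ as its only solution. In particular, suppose $\T M$ has tubal rank $r$ and satisfies the standard tensor incoherent condition with parameter $\mu_0$. If $\beta\ge1$ and
\begin{equation}
\label{eq:p2}
p\ge c_1\left(\frac{\mu_0r}{\min\{n_1,n_2\}}+\beta\gamma\log N\right),
\end{equation}
then the same conclusion holds with probability at least $1-N^{-\beta}$.
\end{theorem}

\begin{remark}\textbf{(Comparison)}
Because $\gamma\le2\theta$, the rate $p\ge C\theta\log N$ always suffices. This proves the main theorem of \cite{ZA} with the single logarithm stated there. With the second convention of Remark~\ref{rem:trim}, it gives the rate of \cite{SNZ} for real tensors and the Fourier transform. For $n_3=1$ it gives the rate of \cite{Hariri,Yan}. Theorem~\ref{thm:main} improves each of these rates by a factor of order $\min\{\log N,\theta/\gamma\}$.

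As a matrix example, the strong incoherence of \cite{CT} for an $n\times n$ matrix gives $\theta\le(r+\mu_s\sqrt r)/n$ and $\gamma\le\mu_s\sqrt r/n$. Hence $O(nr+\mu_sn\sqrt r\log n)$ entries suffice, which is $O(nr)$ once $r\ge\mu_s^2\log^2n$.
\end{remark}

\subsection{Lower Bounds for Random Sampling}

A \emph{decoder} is any measurable map from $(\Omega,\Pi_\Omega\T M)$ to tensors. Part (i) below is a dimension count, and part (ii) adapts the missed-row argument of \cite{CT}.

\begin{theorem}
\label{thm:lower}
Let $n_1=n_2=n\ge2$ and fix a decoder.
\begin{enumerate}
\item[(i)] Suppose that all Fourier slices of $\T M_0$ have rank $r$ and that $p\le r/(4n)$. Then every neighborhood of $\T M_0$ contains a tensor of tubal rank $r$ that is recovered with probability at most $1/4$.
\item[(ii)] Let $m\le n$ be a positive integer and let $p\le\min\{1/2,\log(nn_3)/(4m)\}$. Then some tensor of tubal rank one with $\theta,\gamma\le2/m$ is recovered with probability at most $\exp(-\sqrt{nn_3}/2)$.
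\end{enumerate}
\end{theorem}

\textbf{A comment on optimality}: Consider the class of tensors with tubal rank at most $r$, $\theta<\mu_0r/n$ and $\gamma<\gamma_0$, where $3/n\le\gamma_0\le\mu_0r/n\le1$. Suppose the class contains a tensor whose Fourier slices all have rank $r$. The parameters $\theta$ and $\gamma$ are continuous on the set of such tensors, so part (i) applies within the class. Part (ii) applies with $m=\lceil3/\gamma_0\rceil$. A decoder that succeeds with probability $1/2$ on the whole class therefore needs $p\ge c\min\{1,r/n+\gamma_0\log N\}$. For bounded $\mu_0$ this matches (\ref{eq:p2}).

\section{Proof of the main results}
\label{sec:4}

The maps $P_L\T Z=\T L*\T Z$ and $P_R\T Z=\T Z*\T R$ are commuting orthogonal projections with real matrices. Put
\[
P=P_L+P_R-P_LP_R,\qquad P^\perp=I-P=(I-P_L)(I-P_R).
\]
The range of $P$ is the usual tangent space, and it contains $\T E$. We also have $\|P^\perp\T Z\|\le\|\T Z\|$. The probabilistic content of the theorem lies in the next proposition, which is proved in the appendices.

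\begin{proposition}
\label{pro:1}
Suppose that $k\ge\log N$ and that (\ref{eq:p}) holds with $c_0$ large enough. With probability at least $1-e^{-k}$, both of the following hold.
\begin{enumerate}
\item[1.] If $P\T Z=\T Z$ and $\Pi_\Omega\T Z=0$, then $\T Z=0$.
\item[2.] There is a real tensor $\T Y$ with $\Pi_\Omega\T Y=\T Y$, $P\T Y=\T E$ and $\|P^\perp\T Y\|\le1/2$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use the duality argument of \cite{CR}. Let $\T Z\ne0$ be real with $\Pi_\Omega\T Z=0$. At a given frequency, let $W$ be the partial isometry in the polar decomposition of $(I-\wh L)\wh Z(I-\wh R)$. Then $\|\wh E+W\|\le1$. Testing $\wh M+\wh Z$ against $\wh E+W$ and summing over the frequencies gives
\[
\|\T M+\T Z\|_{\TNN}\ge\|\T M\|_{\TNN}+n_3\langle\T Z,\T E\rangle+\|P^\perp\T Z\|_{\TNN}.
\]
Since $\langle\T Z,\T Y\rangle=0$, Condition 2 yields
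\[
n_3\langle\T Z,\T E\rangle=-n_3\langle P^\perp\T Z,P^\perp\T Y\rangle\ge-\tfrac12\|P^\perp\T Z\|_{\TNN}.
\]
By Condition 1, $P^\perp\T Z\ne0$. Hence $\|\T M+\T Z\|_{\TNN}>\|\T M\|_{\TNN}$.

For the second statement take $k=\lceil\beta\log N\rceil\le2\beta\log N$. Fact~\ref{fact:par} gives $\theta_k+k\kappa\le\theta+4\beta\gamma\log N$, so $c_1=4c_0$ works.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(i) Write $\T M_0=\T U*\T S*\T V\Tra$. Let $\T M=\T A*\T V\Tra$, with $\T A$ uniform in a small ball around $\T U*\T S$ in $\R^{n\times r\times n_3}$. The map $\T A\mapsto\T M$ is injective. If $|\Omega|<rnn_3$, the linear map $\T A\mapsto\Pi_\Omega\T M$ vanishes on a line. The decoder is correct for at most one point of each parallel line, and hence on a null set. The average success probability is therefore at most $\mathbb P(|\Omega|\ge rnn_3)\le pn/r\le1/4$.

(ii) Let $\T M_{ijt}=(\mathbf 1_{t=0}+\delta\rho_{it})\mathbf 1_{j\le m}$, where the $\rho_{it}$ are independent uniform signs. At $\delta=0$ we have $\theta=1/m$ and $\gamma\le1/m$. For small $\delta>0$ all Fourier slices still have rank one, so $\theta,\gamma\le2/m$ by continuity. The sign $\rho_{it}$ affects only $m$ entries. These are all missed with probability $(1-p)^m\ge e^{-2pm}\ge(nn_3)^{-1/2}$, independently over $(i,t)$. If $h$ signs are missed, the decoder succeeds with conditional probability at most $2^{-h}$. The average success probability is thus at most $(1-(1-p)^m/2)^{nn_3}\le\exp(-\sqrt{nn_3}/2)$.
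\end{proof}

\section{Examples}
\label{sec:5}

The synthetic experiments of \cite{ZA} truncate the t-SVD of a Gaussian tensor. Their singular tensors can be taken to follow the \emph{random orthogonal model}. In this model the frames $\wh U^{(\omega)}$ and $\wh V^{(\omega)}$, $0\le\omega\le n_3/2$, are independent and uniformly distributed. They are real if $2\omega\equiv0$ and complex otherwise, and the remaining slices are their conjugates.

\begin{corollary}
\label{cor:haar}
Let $\T M\in\R^{n\times n\times n_3}$ follow the random orthogonal model with tubal rank $r$ and arbitrary singular values. If
\[
p\ge C\,\frac rn\left(1+\frac{\log^3N}{\min\{n,rn_3\}}\right),
\]
then (\ref{eq:min}) recovers $\T M$ with probability at least $1-2N^{-3}$.
\end{corollary}

In particular, a random $n\times n\times n$ tensor is recovered from $O(rn^2)$ entries for every $r$, including $r=1$.

\begin{proof}
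Let $X$ be the real or imaginary part of $\wh G^{(\omega)}_{xy}-(r/n)\mathbf 1_{x=y}$. We claim that
\begin{equation}
\label{eq:mgf}
\E e^{\lambda X}\le\exp(Cr\lambda^2/n^2)\qquad\text{for }|\lambda|\le cn .
\end{equation}
Let $\Pi$ be a fixed projection of rank $r$, and let $u,u'$ be independent uniform unit vectors. An entry of $\wh E$ has the law of $u^*\Pi u'$. For a fixed unit vector $z$, the variables $z^*\wh Lz-r/n$ and $z^*\wh Rz-r/n$ have the law of $u^*(\Pi-\frac rnI)u$. By polarization and the Cauchy--Schwarz inequality, it suffices to treat these two forms. Write $u=g/\|g\|$ and $u'=g'/\|g'\|$ with standard Gaussian vectors $g,g'$. Then
\[
u^*(\Pi-\tfrac rnI)u=\frac{\E[g^*(\Pi-\frac rnI)g\mid u]}{n},\qquad
u^*\Pi u'=\frac{\E[g^*\Pi g'\mid u,u']}{(\E\|g\|)^2},
\]
and $(\E\|g\|)^2\ge cn$. The real and imaginary parts of the Gaussian forms are centered quadratic forms with operator norm at most $C$ and squared Hilbert--Schmidt norm at most $Cr$. Diagonalizing them and applying Jensen's inequality gives (\ref{eq:mgf}).

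The entry $\T G_{xyt}-(r/n)\mathbf 1_{x=y,\,t=0}$ is the inverse Fourier transform of these variables, which are independent over the pairs $\{\omega,-\omega\}$. By the Chernoff bound and a union bound, with probability at least $1-N^{-3}$,
\[
|\theta-r/n|+\|\T H\|_\infty\le\frac Cn\left(\sqrt{\frac{r\log N}{n_3}}+\frac{\log N}{n_3}\right),\qquad
\max_{x,y,\omega}|\wh H^{(\omega)}_{xy}|\le\frac Cn\left(\sqrt{r\log N}+\log N\right).
\]
It follows that $\theta+\gamma\log N\le C(r/n)(1+\log^3N/\min\{n,rn_3\})$. Apply Theorem~\ref{thm:main} with $\beta=3$.
\end{proof}

Uniformly distributed singular vectors are not essential. The next result starts from an arbitrary tensor with incoherent Fourier slices. It preserves the singular values and the modulus of every Fourier coefficient.

\begin{corollary}
\label{cor:signs}
Suppose that all rows of all $\wh U^{(\omega)}$ and $\wh V^{(\omega)}$ have squared norm at most $\vartheta=\mu_0r/n$. Multiply every row and every column of every Fourier slice of $\T M$ by an independent uniform sign, using the same signs at $\omega$ and $-\omega$. If
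\[
p\ge C\vartheta\left(1+\vartheta\log N+\sqrt{\log^3N/n_3}\right),
\]
then (\ref{eq:min}) recovers the resulting tensor with probability at least $1-2N^{-3}$.
\end{corollary}

So if $n_3\ge\log^3N$ and $\mu_0r\le n/\log N$, the rate $C\mu_0r/n$ suffices for almost all sign patterns. This has no analogue for $n_3=1$, where changing signs does not affect recovery.

\begin{proof}
For the new tensor, $|\wh H_{xy}|\le\vartheta$ for all $x,y$, so $\eta\le\vartheta^2$. For $x\ne y$, the entry $\T G_{xyt}$ is a sum of at most $n_3$ independent symmetric terms, each bounded by $2\vartheta/n_3$. By Hoeffding's inequality, with probability at least $1-N^{-3}$ all these entries are bounded by $\nu=C\vartheta\sqrt{\log N/n_3}$. The tensor formed by the diagonal tubes of $\T G$ has spectral norm at most $\vartheta$. Applying Gershgorin's theorem to the other tubes gives $\theta_k\le\vartheta+k\nu$. Also $\kappa\le\nu+\vartheta^2$. Use (\ref{eq:p}) with $k=\lceil3\log N\rceil$.
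\end{proof}

\begin{remark}\textbf{(An explicit family)}
Let $n_1=n_2=n\ge2$ and $r=1$, and let $n_3>2n$ be prime. Put $\wh U^{(\omega)}_j=n^{-1/2}e^{2\pi\mathrm ij\omega^3/n_3}$ and $\wh V^{(\omega)}_j=n^{-1/2}e^{2\pi\mathrm i(n+j)\omega^3/n_3}$ for $1\le j\le n$. These define real tensors with $\theta=1/n$ and $\eta=1/n^2$. By Weil's bound \cite{Weil}, a complete exponential sum with a cubic phase modulo $n_3$ has modulus at most $2\sqrt{n_3}$. Hence $\|\T H\|_\infty\le2/(n\sqrt{n_3})$, and $O(nn_3)$ entries suffice whenever $n\ge\log N$.
\end{remark}

\section{Conclusion}
\label{sec:6}

In t-SVD completion, the logarithm in the sampling rate needs to multiply only an off-diagonal coherence. As a result, random entries are as efficient as Gaussian measurements, up to a constant, for broad deterministic and random families of tensors.

We have not optimized the constants. The bound is optimal over the classes described after Theorem~\ref{thm:lower}, but we do not claim that it is optimal for each tensor. For instance, if $\T U=\T V$ then $\kappa\ge\theta$, and the theorem gives only the rate $\theta\log N$. We leave open whether $\|\T E\|_\infty$ can be removed from the definition of $\kappa$.

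\appendices

\section{Proof of Proposition~\ref{pro:1} Condition 1}
\label{app:A}

\textbf{Complex weights.} Put $p'=1-\sqrt{1-p}\ge p/2$ and $b=2/p'\ge2$. Let $z$ be the following complex random variable. With probability $1-p'$ it equals $1$. With probability $p'$ it equals $be^{\mathrm i\phi}$, where $\phi\in[0,2\pi)$ has the density
\[
\frac1{2\pi}\Big(1-(b-2)\sum_{m\ge1}b^{-m}\cos m\phi\Big).
\]
This function is positive because $(b-2)/(b-1)<1$. For every integer $m\ge1$,
\begin{equation}
\label{eq:null}
\E z^m=(1-p')-p'(b-2)/2=0 .
\end{equation}
Moreover $|z|\le b$ and $s^2:=\E|z|^2=1-p'+2b\le3b$.

Let $\zeta_a,\zeta'_a$, $a\in\I$, be independent copies of $z$. Since $(1-p')^2=1-p$, we may realize the sample as
\[
\Omega=\{a:\zeta_a\ne1\text{ or }\zeta'_a\ne1\}.
\]
The phases are used only in the analysis. Put
\[
K=4k,\qquad\Lambda=\theta_k+k\kappa,\qquad\varepsilon=\sqrt{b\Lambda}\le2/\sqrt{c_0}.
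\]
We may assume that $\varepsilon\le1$. We will repeatedly use
\begin{equation}
\label{eq:scales}
b\theta\le\varepsilon^2,\qquad b\kappa\le\varepsilon^2/k,\qquad N\le e^k .
\end{equation}
The operator $P_L$ acts on each lateral slice separately, $P_R$ acts on each horizontal slice separately, and $P\preceq P_L+P_R$. Hence $\|P\Pi_S\|_{\op}^2\le2\theta_{|S|}$ for nonempty $S\subset\I$. By Fact~\ref{fact:par},
\begin{equation}
\label{eq:restricted}
\|Pe_a\|_F^2\le2\theta,\qquad\|P\Pi_S\|_{\op}^2\le8\Lambda\quad\text{if }|S|\le K .
\end{equation}

\textbf{Orthogonal decomposition.} Write $\xi_a=(\zeta_a,\zeta'_a)$. Let $\E_a$ integrate out $\xi_a$, and let $\Delta_a=I-\E_a$. A square-integrable tensor-valued function $\T F(\xi)$ has the Hoeffding decomposition
\[
\T F=\sum_{S\subset\I}\T F_{[S]},\qquad\T F_{[S]}=\prod_{a\in S}\Delta_a\prod_{a\notin S}\E_a\,\T F,
\]
whose terms are orthogonal in $L^2$. The \emph{degree} of $\T F$ is the largest $|S|$ with $\T F_{[S]}\ne0$. Define an orthogonal projection $D$ on this $L^2$ space by
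\[
(D\T F)_a=\Delta_a\T F_a .
\]
Then $(D\T F)_{[S]}=\Pi_S\T F_{[S]}$ and $(P\T F)_{[S]}=P\T F_{[S]}$. Therefore (\ref{eq:restricted}) gives
\begin{equation}
\label{eq:PD}
\max\{\|PD\T F\|_{L^2},\|DP\T F\|_{L^2}\}\le\sqrt{8\Lambda}\,\|\T F\|_{L^2}\qquad\text{if }\deg\T F\le K .
\end{equation}

\begin{lemma}
\label{lem:iso}
For each $a$, let $w_a$ be a complex function of $\xi_a$ with $\E w_a=0$, $|w_a|\le b$ and $\E|w_a|^2\le3b$. Then $\big\|\,\|PwP\|_{\op}\big\|_{L^{2K}}\le C\varepsilon$.
\end{lemma}

\begin{proof}
Entry $a$ of $(I-D)\T F$ is independent of $w_a$. Thus $(I-D)w(I-D)=0$, and $w(I-D)$ has norm at most $\sqrt{3b}$ on $L^2$. Applying this to $\bar w$ and taking adjoints gives the same bound for $(I-D)w$. We have
\[
PwP=PD\,w(I-D)P+P(I-D)w\,DP+PD\,w\,DP .
\]
The operator $w$ raises the degree by at most one, and $P$ and $D$ do not raise it. So if $\deg\T F<K$, then (\ref{eq:PD}) yields
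\[
\|PwP\T F\|_{L^2}\le\big(2\sqrt{24b\Lambda}+8b\Lambda\big)\|\T F\|_{L^2}\le18\varepsilon\|\T F\|_{L^2}.
\]
Put $A=PwP$. The same bound holds for $A^*=P\bar wP$. Let $A_1,\dots,A_K$ alternate between $A$ and $A^*$. Applying the bound $K$ times, starting from the constant function $e_a$, we get
\[
\E\|A\|_{\op}^{2K}\le\E\tr(A^*A)^K=\sum_a\|A_K\cdots A_1e_a\|_{L^2}^2\le N^2(18\varepsilon)^{2K}.
\]
Since $N^{1/K}\le e^{1/4}$, the lemma follows.
\end{proof}

Put $v_a=(|\zeta_a|^2+s^2)^{1/2}$ and $v'_a=(|\zeta'_a|^2+s^2)^{1/2}$. Both are at most $\sqrt2\,b$. Define the random variable
\begin{equation}
\label{eq:Gamma}
\Gamma=\max\left\{1,\ \frac{\|P\zeta P\|_{\op}+4b\theta}{\varepsilon},\ \frac{\|vP\|_{\op}}{\sqrt b},\ \frac{\|v'P\|_{\op}}{\sqrt b}\right\}.
\end{equation}
Note that $\|\zeta P\|_{\op}$ and $\|P\zeta'\|_{\op}$ are also at most $\Gamma\sqrt b$. Lemma~\ref{lem:iso} applies to $w=\zeta$. It also applies to $w=(|\zeta|^2-s^2)/b$, for which $\|vP\|_{\op}^2\le2s^2+b\|PwP\|_{\op}$, and to the same expression in $\zeta'$. Consequently
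\begin{equation}
\label{eq:Gmom}
\|\Gamma\|_{L^K}\le C .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{pro:1} Condition 1]
We show that Condition 1 holds on the event $\{\Gamma\varepsilon<1\}$. The probability of this event is bounded together with that of Condition 2 in Appendix~\ref{app:B}. Suppose $P\T Z=\T Z$ and $\Pi_\Omega\T Z=0$. Since $\zeta_a=1$ outside $\Omega$, we have $P\zeta P\T Z=\T Z$. As $\|P\zeta P\|_{\op}\le\Gamma\varepsilon<1$, this forces $\T Z=0$.
\end{proof}

\section{Proof of Proposition~\ref{pro:1} Condition 2}
\label{app:B}

Define the random tensors
\[
\T X_1=\zeta'\T E,\qquad\T X_{\ell+1}=\zeta P\T X_\ell\quad(\ell\ge1).
\]
Then $\deg\T X_\ell\le\ell$. Entry $a$ of $\T X_\ell$ is $\zeta_a$ or $\zeta'_a$ times a polynomial in $\zeta,\zeta'$ that contains no complex conjugates. By (\ref{eq:null}), it is annihilated by $\E_a$. That is,
\begin{equation}
\label{eq:centered}
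D\T X_\ell=\T X_\ell .
\end{equation}
This identity is the reason for using complex weights: every entry stays centered in its own variable, although the same sample is reused at each step.

We need four lemmas, which are proved in Appendix~\ref{app:C}. From now on, a \emph{slice} is the index set of a horizontal or lateral slice, and a \emph{tube} is the index set of a tube. The first two lemmas control the Euclidean norms of $\T X_\ell$ on these sets.

\begin{lemma}
\label{lem:second}
Let $1\le\ell\le2k$. Then $\|\Pi_J\T X_\ell\|_{L^2}\le(C\varepsilon)^\ell$ for every slice $J$, and $\|\Pi_J\T X_\ell\|_{L^2}\le(C\varepsilon)^\ell/\sqrt k$ for every tube $J$.
\end{lemma}

\begin{lemma}
\label{lem:conc}
Let $1\le\ell\le2k$ and $q=K/\ell$. For every $J\subset\I$,
\[
\big\|\,\|\Pi_J\T X_\ell\|_F\big\|_{L^q}\le\|\Pi_J\T X_\ell\|_{L^2}+(C\varepsilon)^\ell/\sqrt k .
\]
\end{lemma}

The other two lemmas pass from Euclidean norms to the tensor spectral norm. Let $\rho=(\rho_a)$ be independent uniform signs, independent of $\xi$.

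\begin{lemma}
\label{lem:signs}
If $\T F(\xi)$ is bounded, $\deg\T F\le\ell$ and $D\T F=\T F$, then $\big\|\,\|\T F\|\,\big\|_{L^q}\le6^\ell\big\|\,\|\rho\T F\|\,\big\|_{L^q}$ for all $q\ge1$.
\end{lemma}

\begin{lemma}
\label{lem:gauss}
For a fixed complex tensor $\T Z$ and $1\le q\le K$,
\[
\big\|\,\|\rho\T Z\|\,\big\|_{L^q}\le C\Big(\max_{J\ \mathrm{slice}}\|\Pi_J\T Z\|_F+\sqrt k\max_{J\ \mathrm{tube}}\|\Pi_J\T Z\|_F\Big).
\]
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{pro:1} Condition 2]
\emph{Low degrees.} Let $\ell\le2k$ and $q=K/\ell\ge2$. By (\ref{eq:centered}), Lemma~\ref{lem:signs} applies to $\T X_\ell$. Next apply Lemma~\ref{lem:gauss} conditionally on $\xi$. There are at most $N^2$ slices and tubes, so moving the maxima outside the $L^q$ norm costs a factor $N^{2/q}\le e^{\ell}$. Lemmas~\ref{lem:second} and~\ref{lem:conc} then give
\[
\big\|\,\|\T X_\ell\|\,\big\|_{L^{K/\ell}}\le(C_1\varepsilon)^\ell
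\]
for a universal constant $C_1$, which we take to be at least the constant in (\ref{eq:Gmom}). By Markov's inequality, the event
\begin{equation}
\label{eq:event}
\Gamma\le eC_1\qquad\text{and}\qquad\|\T X_\ell\|\le(eC_1\varepsilon)^\ell\quad\text{for all }1\le\ell\le2k
\end{equation}
fails with probability at most $(2k+1)e^{-4k}\le e^{-k}$. Choose $c_0$ so large that $e^2C_1\varepsilon\le1/3$, and assume (\ref{eq:event}) from now on. Then $\Gamma\varepsilon<1$, so Condition 1 holds.

\emph{High degrees.} The number $n_3\|\T E\|_F^2$ is the sum of the ranks of the Fourier slices of $\T E$. Together with Fact~\ref{fact:par}, this gives $1\le n_3\|\T E\|_F^2\le N\theta$. Hence $\sqrt{n_3}\,b\|\T E\|_F\le bN\theta\le N\varepsilon^2$. For $\ell>2k$, write $\T X_\ell=\zeta P(P\zeta P)^{\ell-2}P\zeta'\T E$. Then
\[
\|\T X_\ell\|\le\sqrt{n_3}\,\Gamma^2b\,(\Gamma\varepsilon)^{\ell-2}\|\T E\|_F\le N(\Gamma\varepsilon)^\ell\le(e\Gamma\varepsilon)^\ell .
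\]
We conclude that $\|\T X_\ell\|\le3^{-\ell}$ for every $\ell\ge1$.

\emph{The certificate.} The series
\[
\T Y_0=(I-\zeta')\T E+\sum_{\ell\ge1}(I-\zeta)P\T X_\ell
\]
converges absolutely. It is supported on $\Omega$, because $\zeta_a=\zeta'_a=1$ outside $\Omega$. Regrouping the terms gives
\[
\T Y_0=\T E-\T X_1+\sum_{\ell\ge1}(P\T X_\ell-\T X_{\ell+1})=\T E-\sum_{\ell\ge1}P^\perp\T X_\ell .
\]
Thus $P\T Y_0=\T E$ and $\|P^\perp\T Y_0\|\le\sum_{\ell\ge1}3^{-\ell}=1/2$. Since $P$ and $\T E$ are real, $\T Y=\re\T Y_0$ satisfies Condition 2.
\end{proof}

\section{Supplementary Proofs}
\label{app:C}

We use the following two published inequalities.

\begin{theorem}[{\cite[Theorem 2]{BBLM}}]
\label{thm:BBLM}
Let $g$ be a bounded real function of finitely many independent variables. Let $g^{(a)}$ be its value when variable $a$ is replaced by an independent copy. Put $V^+=\sum_a\E'(g-g^{(a)})_+^2$, where $\E'$ integrates only the copies. For every real $q\ge2$,
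\[
\|(g-\E g)_+\|_{L^q}\le\sqrt{3q}\,\big\|\sqrt{V^+}\big\|_{L^q}.
\]
\end{theorem}

\begin{theorem}[{\cite[Theorem 3.1]{BvH}}]
\label{thm:BvH}
Let $W$ be a real $n_1\times n_2$ matrix with independent centered Gaussian entries. Suppose that each variance is at most $\tau^2$, and that the variances in each row and in each column sum to at most $\sigma^2$. Then $\E\|W\|\le C\big(\sigma+\tau\sqrt{\log(n_1+n_2)}\big)$.
\end{theorem}

\begin{proof}[Proof of Lemma~\ref{lem:second}]
\emph{Step 1: a recursion for influences.} Put
\[
u_\ell(a)=\|\Delta_a\T X_\ell\|_{L^2}^2=\sum_{S\ni a}\|(\T X_\ell)_{[S]}\|_{L^2}^2 .
\]
By (\ref{eq:centered}), $\E|(\T X_\ell)_a|^2\le u_\ell(a)$. It therefore suffices to bound the sums of $u_\ell$ over slices and tubes. We have $u_1(a)=s^2\T E_a^2$.

Let $Q$ be the matrix with entries $Q_{aa'}=P_{aa'}^2$. By (\ref{eq:centered}), the component $(\T X_\ell)_{[S]}$ is supported on $S$. Orthogonality and the Cauchy--Schwarz inequality give
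\begin{equation}
\label{eq:cov}
\E|(P\T X_\ell)_a|^2\le\sum_S\Big(\sum_{a'\in S}P_{aa'}^2\Big)\|(\T X_\ell)_{[S]}\|_{L^2}^2=(Qu_\ell)(a).
\end{equation}
Next,
\begin{equation}
\label{eq:leib}
\Delta_a\T X_{\ell+1}=\zeta P\Delta_a\T X_\ell+\zeta_a\,\E_a[(P\T X_\ell)_a]\,e_a .
\end{equation}
At a site $a'\ne a$ this holds because $\Delta_a$ commutes with $\zeta_{a'}$. At the site $a$ both sides equal $\zeta_a(P\T X_\ell)_a$, by (\ref{eq:centered}).

The tensor $\T F=\Delta_a\T X_\ell$ has degree at most $K$ and satisfies $D\T F=\T F$. Split $P\T F=(I-D)P\T F+DP(P\T F)$ and use (\ref{eq:PD}) twice:
\[
\|\zeta P\T F\|_{L^2}\le\big(s+b\sqrt{8\Lambda}\big)\|P\T F\|_{L^2}\le\big(s+b\sqrt{8\Lambda}\big)\sqrt{8\Lambda}\,\|\T F\|_{L^2}\le13\varepsilon\|\T F\|_{L^2}.
\]
By Jensen's inequality and (\ref{eq:cov}), the last term of (\ref{eq:leib}) has squared $L^2$ norm at most $s^2(Qu_\ell)(a)$. Hence, entrywise,
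\begin{equation}
\label{eq:rec}
u_{\ell+1}\le C\varepsilon^2u_\ell+6b\,Qu_\ell .
\end{equation}

\emph{Step 2: the action of $Q$.} For an array $u\ge0$, let $\sigma(u)$ be its largest sum over a slice and $\tau(u)$ its largest sum over a tube. We claim that
\begin{equation}
\label{eq:Q}
\sigma(Qu)\le9\theta\sigma(u),\qquad\tau(Qu)\le18\big(\theta^2\tau(u)+\eta\sigma(u)\big).
\end{equation}
Let $\bar u$ be the $n_1\times n_2$ matrix of tube sums of $u$. At each frequency define the symmetric matrices $A_{ii'}=|\wh L_{ii'}|^2$ and $B_{jj'}=|\wh R_{jj'}|^2$. Their row sums are $\wh L_{ii}$ and $\wh R_{jj}$. Each of these is at most $1$ and has frequency average at most $\theta$. We have
\[
P_{aa'}^2\le3\big[(P_L)_{aa'}^2+(P_R)_{aa'}^2+(P_LP_R)_{aa'}^2\big].
\]
By Parseval's identity in the tube $(i,j)$, it follows that
\begin{equation}
\label{eq:tubesum}
\sum_t(Qu)(i,j,t)\le3\avg_\omega\,(A\bar u+\bar uB+A\bar uB)_{ij}.
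\end{equation}
Summing the three terms over $j$ gives
\[
\sum_j(A\bar uB)_{ij}\le\sum_j(A\bar u)_{ij}\le\wh L_{ii}\,\sigma(u),\qquad\sum_j(\bar uB)_{ij}=\sum_{j'}\bar u_{ij'}\wh R_{j'j'} .
\]
Each has frequency average at most $\theta\sigma(u)$. Sums over $i$ are symmetric. This proves the first part of (\ref{eq:Q}).

For the second part put $m_x(\omega)=\max_y|\wh H^{(\omega)}_{xy}|^2$, so that $\avg_\omega m_x\le\eta$. Since $\wh L_{ii'}=\T L_{ii0}\mathbf 1_{i=i'}+\wh H_{ii'}$, we have $A_{ii'}\le2\theta^2\mathbf 1_{i=i'}+2m_i$. Both $\bar u$ and $\bar uB$ have entries at most $\tau(u)$ and column sums at most $\sigma(u)$. Thus $(A\bar u)_{ij}$ and $(A\bar uB)_{ij}$ are at most $2\theta^2\tau(u)+2m_i\sigma(u)$. In the same way, $(\bar uB)_{ij}\le2\theta^2\tau(u)+2m_{n_1+j}\sigma(u)$. Inserting these bounds in (\ref{eq:tubesum}) proves (\ref{eq:Q}).

\emph{Step 3: iteration.} Put $[u]=\max\{\sigma(u),k\tau(u)\}$. Since $\theta\le1$, (\ref{eq:Q}) gives $[Qu]\le18(\theta+k\eta)[u]\le18\Lambda[u]$. So (\ref{eq:rec}) gives $[u_{\ell+1}]\le C\varepsilon^2[u_\ell]$. The slices of $\T E$ have squared norm at most $\theta$, and by Parseval's identity its tubes have squared norm at most $\eta$. Hence $[u_1]\le s^2\Lambda\le3\varepsilon^2$, and $[u_\ell]\le(C\varepsilon)^{2\ell}$ by induction.
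\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
Let $B$ be the diagonal operator with entries $\T E_a$, so that $\|B\|_{\op}\le\kappa$. Put $m=\ell-1$, $\Phi=\zeta P$ and $A=\Pi_J\Phi^mB$. Viewing $\zeta'$ as a vector, we have $\Pi_J\T X_\ell=A\zeta'$. Let $g=\|A\zeta'\|_F$ and $h=\|A\|_{\HS}$. Since $A$ depends only on $\zeta$,
\begin{equation}
\label{eq:gh}
\E[g^2\mid\zeta]=s^2h^2 .
\end{equation}
We also note that $2\le q\le4k$ and, by (\ref{eq:Gmom}), $\|\Gamma^\ell\|_{L^q}=\|\Gamma\|_{L^K}^\ell\le C^\ell$.

\emph{Step 1: concentration in $\zeta'$.} Fix $\zeta$, and choose a unit vector $y$ with $g=\re\langle A\zeta',y\rangle$. Changing $\zeta'_a$ by $d$ lowers $g$ by at most $|d|\,|(A^*y)_a|$. When $\zeta'_a$ is resampled, $\E'|d|^2=(v'_a)^2$. Hence $\sqrt{V^+}\le\|Av'\|_{\op}$. If $m\ge1$, then $Av'=\Pi_J\,\zeta P\,(P\zeta P)^{m-1}\,Pv'B$, because diagonal operators commute. By (\ref{eq:Gamma}) and (\ref{eq:scales}),
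\[
\sqrt{V^+}\le\Gamma^2b\kappa(\Gamma\varepsilon)^{\ell-2}\le(\Gamma\varepsilon)^\ell/k .
\]
If $m=0$, then $\sqrt{V^+}\le\sqrt2\,b\kappa\le2\varepsilon/k$. Apply Theorem~\ref{thm:BBLM} conditionally on $\zeta$, and then integrate over $\zeta$. With (\ref{eq:gh}) we obtain
\begin{equation}
\label{eq:step1}
\|g\|_{L^q}\le s\|h\|_{L^q}+(C\varepsilon)^\ell/\sqrt k .
\end{equation}

\emph{Step 2: concentration in $\zeta$.} If $m=0$, then $h$ is constant and we are done. Let $m\ge1$. Resampling $\zeta_a$ changes it by some $d$ with $|d|\le2b$ and $\E'|d|^2=v_a^2$. It replaces $\Phi$ by $\widetilde\Phi=\Phi+W$, where $W=d\,e_ae_a\Tra P$. Expanding $\widetilde\Phi^m$ according to the first and last occurrence of $W$ gives
\[
\widetilde\Phi^m-\Phi^m=\sum_{i+j=m-1}\Phi^iW\Phi^j+\sum_{i+j\le m-2}\Phi^iW\widetilde\Phi^{m-2-i-j}W\Phi^j ,
\]
where $i,j\ge0$. For $l\ge0$ we have $W\widetilde\Phi^lW=d\,(e_a\Tra P\widetilde\Phi^le_a)\,W$. By (\ref{eq:restricted}) and (\ref{eq:Gamma}), $\|P\widetilde\Phi\|_{\op}\le\|P\zeta P\|_{\op}+4b\theta\le\Gamma\varepsilon$. Since $P\widetilde\Phi^l=P(P\widetilde\Phi)^lP$, it follows that
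\[
|d\,e_a\Tra P\widetilde\Phi^le_a|\le4b\theta(\Gamma\varepsilon)^l\le(\Gamma\varepsilon)^{l+1}.
\]
Choose an operator $\Theta$ with $\|\Theta\|_{\HS}=1$ and $h=\re\tr(\Theta^*A)$. Put $M_{ij}=P\Phi^jB\Theta^*\Pi_J\Phi^i$, which depends neither on $a$ nor on the copy. The expansion gives
\[
(h-h^{(a)})_+\le|d|\sum_{i+j\le m-1}(\Gamma\varepsilon)^{m-1-i-j}\,|e_a\Tra M_{ij}e_a| .
\]
Since $M_{ij}=PM_{ij}$, we have $|e_a\Tra M_{ij}e_a|\le\sqrt{2\theta}\,\|M_{ij}e_a\|_F$. Therefore
\[
\Big(\sum_av_a^2|e_a\Tra M_{ij}e_a|^2\Big)^{1/2}\le\sqrt{2\theta}\,\|M_{ij}v\|_{\HS}\le\sqrt{2\theta}\,\kappa(\Gamma\varepsilon)^j\|\Phi^iv\|_{\op}.
\]
For $i\ge1$ the last norm is at most $\Gamma^2b(\Gamma\varepsilon)^{i-1}$, and for $i=0$ it is at most $\sqrt2\,b$. In both cases it is at most $2b\Gamma^{i+1}\varepsilon^{i-1}$. There are at most $m^2$ pairs $(i,j)$. By Minkowski's inequality, the quantity $V^+$ associated with $h$ satisfies
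\[
s\sqrt{V^+}\le2m^2\,\big(s\sqrt{2\theta}\big)\,(b\kappa)\,\Gamma^m\varepsilon^{m-2}\le5\ell^2(\Gamma\varepsilon)^\ell/k ,
\]
where we used $s\sqrt{2\theta}\le\sqrt6\,\varepsilon$ and (\ref{eq:scales}). Theorem~\ref{thm:BBLM} now gives $s\|h\|_{L^q}\le s\E h+(C\varepsilon)^\ell/\sqrt k$. By (\ref{eq:gh}), $s\E h\le\|g\|_{L^2}$. Together with (\ref{eq:step1}), this proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:signs}]
Let $0\le\lambda\le1/2$. Form $\widetilde\xi$ from $\xi$ as follows. Independently for each site, keep $\xi_a$ with probability $\lambda$, and otherwise replace it by an independent copy. Then
\[
\E[\T F(\widetilde\xi)\mid\xi]=\sum_S\lambda^{|S|}\T F_{[S]}=:f(\lambda).
\]
Put $\chi_a=1$ if site $a$ is kept and $\chi_a=-\lambda/(1-\lambda)$ otherwise. Condition on $\xi$ and on the set of kept sites. If $a$ is not kept, then $\T F_a(\widetilde\xi)$ has conditional mean zero, because $\E_a\T F_a=0$. Hence
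\[
f(\lambda)=\E[\chi\T F(\widetilde\xi)\mid\xi].
\]
Given the set of kept sites, $\widetilde\xi$ has the law of $\xi$. So $\widetilde\xi$ is independent of $\chi$. The $\chi_a$ are independent, centered and lie in $[-1,1]$. They can therefore be written as $\chi_a=\E[\rho_a\mid\chi]$ with independent uniform signs $\rho_a$, where $(\rho,\chi)$ is independent of $\widetilde\xi$. Two applications of Jensen's inequality give
\[
\big\|\,\|f(\lambda)\|\,\big\|_{L^q}\le\big\|\,\|\rho\T F\|\,\big\|_{L^q}\qquad(0\le\lambda\le1/2).
\]
Now $f$ is a polynomial of degree at most $\ell$ with values in a normed space, and $f(1)=\T F$. By the extremal property of Chebyshev polynomials, a real polynomial of degree at most $\ell$ that is bounded by $1$ on $[0,1/2]$ has modulus at most $(3+\sqrt8)^\ell\le6^\ell$ at the point $1$. Apply this to the composition of $f$ with a real linear functional of norm one that attains the norm of $f(1)$.
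\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
Let $\sigma$ and $\tau$ be the maxima over slices and over tubes in the statement. By Jensen's inequality, replacing $\rho$ by independent standard real Gaussian variables $g=(g_a)$ costs at most a factor $\sqrt{\pi/2}$. Let $W_1,\dots,W_{2n_3}$ be the real and imaginary parts of the Fourier slices of $g\T Z$. Then $\|g\T Z\|\le2\max_l\|W_l\|$.

Different entries of $W_l$ depend on different tubes of $g$, so they are independent. The variance of entry $(i,j)$ is at most $\|\T Z(i,j,:)\|_F^2$. Theorem~\ref{thm:BvH} gives $\E\|W_l\|\le C(\sigma+\tau\sqrt k)$. Moreover, $\|W_l\|$ is a $\tau$-Lipschitz function of $g$. By Gaussian concentration and $2n_3\le N\le e^k$,
\[
\mathbb P\Big(\max_l\|W_l\|>C(\sigma+\tau\sqrt k)+\tau x\Big)\le e^{k-x^2/2}\qquad(x\ge0).
\]
Integrating this tail and using $q\le4k$ proves the lemma.
\end{proof}

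\end{document}
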